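# Adaptive sliding mode control with a bounded input rate: sharp limits for time-invariant, control-dependent uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines what a rate-limited controller can achieve on the $m$-input system $s^{(n)}=u+\Delta(u)$, where $\Delta$ is unknown, bounded and time-invariant. Measurements are exact, controllers are deterministic, and computation is not charged. For bounded $L$-Lipschitz uncertainties, an ideal sliding mode can be guaranteed in finite time if and only if $m\le2$ or $L\le1$. Otherwise, every controller with a continuous control signal meets a smooth uncertainty in the class for which either $s$ is unbounded or the control has infinite total variation. For $m\ge3$ and uncertainties with bounded $k$th derivatives, the bound being large enough to admit a dead zone, the optimal worst-case time to settle in the band $|s|\le\eta$ has order $\eta^{-(m-2)/(k+n)}$ as $\eta\to0$. The upper bounds are attained by adaptive laws that know no bound on $\Delta$ or its derivatives.

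## I. INTRODUCTION

Sliding mode control [1] removes a bounded matched uncertainty exactly and in finite time. This has two costs: the designer needs a bound on the uncertainty, and the actuator must switch infinitely fast.

Gain adaptation [2], [3], barrier functions [4] and funnel control [5] reduce the first cost. Continuous laws such as super-twisting [6], [7] reduce the second. Liao, Pan, Borrelli and Hedrick [8] address both. Their gain is learned without any bound on the uncertainty, at a limited rate that can be matched to the actuator. They allow errors in the input vector field and collect all errors in one bounded term.

An error in the input channel, however, makes that term depend on the control. Dead zones and coupling between actuators do the same. A relay is indifferent to this dependence, because it only has to dominate the uncertainty. A control that stops switching has to solve the equation $u+\Delta(u)=0$.

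We keep the two requirements of [8], an unknown bound and a limited rate, and ask how much of the sliding mode guarantee survives. For time-invariant $\Delta(u)$, exact measurements and deterministic controllers, we prove the following at every relative degree $n$.

1. With one or two inputs, a rate-limited law reaches ideal sliding in finite time for every bounded continuous $\Delta$. The same holds with any number of inputs if $u+\Delta(u)$ is monotone.
2. With three or more inputs, no rate-limited controller guarantees ideal sliding once the Lipschitz constant of $\Delta$ may exceed one.
3. With three or more inputs, every band $|s|\le\eta$ can still be held when the $k$th derivatives of $\Delta$ are bounded. If that bound admits a dead zone, the optimal worst-case settling time has order $\eta^{-(m-2)/(k+n)}$ as $\eta\to0$.

Section II states the problem and the results we borrow. Section III gives the controller, its analysis and the lower bounds. Section IV discusses tuning and shows that time invariance cannot be dropped. An example and a comparison follow.

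## II. PRELIMINARIES

### A. Problem Statement

Consider
$$s^{(n)}=F(u):=u+\Delta(u),\qquad s,u\in\mathbb R^m,\qquad u(0)=0, \tag{1}$$
with state $x=(s,\dots,s^{(n-1)})$ and a bounded continuous $\Delta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

For an integer $k\ge1$, let $\mathcal D_k(\mu,L)$ be the set of $C^{k-1}$ maps with $|\Delta|\le\mu$ whose partial derivatives of order $k-1$ are $L$-Lipschitz. Positive constants $c,C,c_i,C_i$ depend only on $m,n,k$.

Fix $x(0)$. A *controller* assigns a continuous signal $u_\Delta:[0,\infty)\to\mathbb R^m$ to each $\Delta$ in the class considered, subject to causality:

**(C)** If $\Delta'=\Delta$ on an open set containing $u_\Delta([0,t])$, then $u_{\Delta'}=u_\Delta$ on $[0,t]$.

Every deterministic causal feedback with continuous control and unique global solutions satisfies (C). The controller is *rate-limited* if each $u_\Delta$ is $R$-Lipschitz, where $R>0$ is given. Its settling time is
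$$T_\eta=\inf\{T\ge0:\ |s(t)|\le\eta\ \text{ for all }t\ge T\}.$$
Ideal sliding in finite time means $T_0<\infty$.

Our laws use only the past of $s$. This determines $F$ at the control values already visited, and we say that $F$ has been *recorded* there.

We will use one elementary estimate. If a scalar function satisfies $y^{(n)}\ge\epsilon$ on an interval of length $\tau$, its $n$th difference with step $\tau/n$ shows that, on this interval,
$$\max|y|\ge\epsilon\,\big(\tau/(2n)\big)^n. \tag{2}$$

### B. Adaptive Sliding Mode Control and Fixed Point Search Revisited

For $n=1$ and $K>\mu$, the law $u=-Ks/|s|$ gives $\frac{d}{dt}|s|\le\mu-K$ while $s\ne0$. Discontinuous control therefore enforces sliding for every $m$. The scalar law of [8] is
$$u=-\lambda s-\hat\mu\,\mathrm{sgn}(s),\qquad \dot{\hat\mu}=\frac1\rho\Big[1-\frac{2\phi^2}{(|s|+\phi)^2}\Big], \tag{3}$$
with $\hat\mu$ kept nonnegative. It is designed to hover at $|s|=(\sqrt2-1)\phi$, where no switching occurs.

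Besides Brouwer's theorem, the Brouwer degree and Sard's theorem, we use three known facts.

**Fact A** (Chen and Deng [10], sharpening [9]). Fix $m\ge2$ and let $V=\{-N,\dots,N\}^m$. Call $g:V\to\{0,\pm e_1,\dots,\pm e_m\}$ a *labeling* if $v-g(v)\in V$ for all $v$, and $\|g(v)-g(v')\|\le1$ whenever $\|v-v'\|\le1$. Every labeling has a zero. For large $N$, any deterministic algorithm that finds a zero of every labeling needs at least $cN^{m-1}$ evaluations in the worst case.

**Fact B** ([11, Ch. 4]). Let a subset of a ball of radius $r$ in $\mathbb R^m$ be a Boolean combination of at most $q$ polynomial inequalities of degree at most $q$. It has at most $M$ connected components, and any two points of a component are joined within it by a curve of length at most $Mr$. Here $M$ depends only on $m$ and $q$.

**Fact C** (see [12]). The Steiner point $\mathrm{st}(A)$ of a nonempty compact convex set $A$ belongs to $A$. If $A_0\supset A_1\supset\cdots$ are such sets and $A_0$ is a ball of radius $r$, then $\sum_j|\mathrm{st}(A_{j+1})-\mathrm{st}(A_j)|\le mr$.

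## III. NEW RATE-LIMITED ADAPTIVE CONTROL

### A. Motivation and Design Idea

An approximate zero of $F$ is not enough, because the plant integrates its residual forever. An exact zero may be impossible to find. We therefore look for a *balanced loop*: a periodic $R$-Lipschitz signal $\gamma$ along which $F$ has mean exactly zero.

If $\gamma$ has period $T_\gamma$, taking the zero-mean primitive $n$ times gives a periodic solution $s_\gamma$ of (1) with
$$|s_\gamma^{(j)}|\le T_\gamma^{\,n-j}\max|F\circ\gamma|,\qquad 0\le j<n. \tag{4}$$
A zero of $F$ is a constant balanced loop, with $s_\gamma\equiv0$.

The controller searches for a balanced loop and then steers the state onto its periodic solution.

### B. New Adaptation Control Law

Choose any $\hat\mu_0>0$, and hold $u=0$ for the time $\hat\mu_0/R$. From then on use
$$\hat\mu(t)=\min\Big\{2^j\hat\mu_0:\ j\in\mathbb Z_{\ge0},\ 2^j\hat\mu_0>\max_{t'\le t}|s^{(n)}(t')-u(t')|\Big\},\qquad K=\kappa\hat\mu. \tag{5}$$
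The constant $\kappa>2\sqrt m$ depends only on $m$ and $k$; one further condition on it appears in Theorem III.4.

An *epoch* is a maximal interval on which $\hat\mu$ is constant. If $|\Delta|\le\mu$, then $\hat\mu\le2\bar\mu$, where $\bar\mu=\max\{\mu,\hat\mu_0\}$. Hence there are finitely many epochs.

The *star* is the union of the $2m$ segments $[0,\pm Ke_i]$. Put
$$[x]_K=\max_{0\le j<n}\big(|s^{(j)}|/K\big)^{1/(n-j)},\qquad T_{\rm in}=[x(0)]_{\hat\mu_0}.$$

**Lemma III.1:** Suppose $F$ is recorded on the star and on a segment $[0,p]$ with $|p|\le CK$, and $|\Delta|<\hat\mu$ there. From $u=0$ and any state $x$, an $R$-Lipschitz control confined to these segments reaches $u=p$ and any prescribed state $x^*$ in time at most $C(K/R+[x]_K+[x^*]_K)$. This control is determined by the record.

*Proof:* Let $a=K/(4\sqrt m)$. The convex hull of the vectors $F(\pm Ke_i)$ has support function at least $K/\sqrt m-\hat\mu\ge2a$ on unit vectors. It therefore contains the ball of radius $2a$ about zero. A triangulation of the hull gives convex weights that depend continuously on the point represented.

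A *cycle* of duration $\sigma$ goes out and back along each arm of the star at speed $R$, and spends the remaining time at the tips. The travel takes time $\sigma_0=4mK/R$ and contributes a known vector $b$ to $\int F$, with $|b|\le2K\sigma_0$. Set $\sigma=(2+2K/a)\sigma_0$. For $|w|\le a$, the vector $(\sigma w-b)/(\sigma-\sigma_0)$ has norm at most $2a$. Thus dwell times continuous in $w$ give the cycle the mean value $w$.

For $\xi=(\xi_0,\dots,\xi_{n-1})\in\mathbb R^{mn}$, let $w_\xi$ be the polynomial of degree below $n$ with
$$\int_0^1\frac{(1-t)^{n-1-j}}{(n-1-j)!}\,w_\xi(t)\,dt=\xi_j,\qquad 0\le j<n.$$
It is linear in $\xi$, so $K|w_\xi|\le a$ on $[0,1]$ whenever $|\xi|\le c_1$.

Run a number of cycles and then move to $p$ at speed $R$, for a total time $T$. Give each cycle the mean that $Kw_\xi(t/T)$ has over it. The primitive of $F(u(t))-Kw_\xi(t/T)$ vanishes at the end of each cycle, so it is bounded by $CK^2/R$ on $[0,T]$.

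In the coordinates $z_j=s^{(j)}/(KT^{n-j})$, integration by parts now gives
$$z(T)=z^{\rm free}+\xi+e(\xi),\qquad |e(\xi)|\le CK/(RT).$$
Here $z^{\rm free}$ is the free response, and $e$ is continuous and known from the record. Let $z^*$ be the scaled target. If $T\ge[x]_K+[x^*]_K$, then $|z^{\rm free}|+|z^*|\le C([x]_K+[x^*]_K)/T$.

Choose $T$ to be a sufficiently large bounded multiple of $K/R+[x]_K+[x^*]_K$. The map $\xi\mapsto z^*-z^{\rm free}-e(\xi)$ then sends the ball $|\xi|\le c_1$ into itself. A fixed point gives the required control. ∎

A *search of cost* $W\ge1$ is a rule that moves $u$ at speed $R$ within $|u|\le CK$. Unless the epoch ends first, it returns a balanced loop after traveling a distance of at most $WK$. The loop must consist of recorded points and have period at most $CK/R$.

In each epoch the controller proceeds as follows, abandoning its plan if the epoch ends.

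1. Record the star and start the search.
2. After each distance $K$ of search, pause at the current value $p$. Move straight to $0$, use Lemma III.1 to return to $u=p$ with $x=0$, and resume.
3. When a loop $\gamma$ is returned, record the segment $[0,\gamma(0)]$ and return to $0$. Steer to $u=\gamma(0)$ and the initial state of $s_\gamma$. Then repeat $\gamma$ forever.

**Theorem III.2:** Let $|\Delta|\le\mu$, and suppose the search has cost $W$ in every epoch. Then $u$ is $R$-Lipschitz,
$$|u|\le C\bar\mu,\qquad |s|\le C\bar\mu\,(T_{\rm in}+\bar\mu/R)^n, \tag{6}$$
and after a time of at most $C(T_{\rm in}+W\bar\mu/R)$ the state follows the periodic solution of a returned loop.

*Proof:* The claims on $u$ hold by construction, and $|s^{(n)}|\le CK$ at all times. The maneuvers of Lemma III.1 and the final loop use only recorded points, so no epoch ends during them.

Within an epoch, at most $CK/R$ time passes before the next maneuver starts or the epoch ends. Since $K$ at least doubles between epochs, the gap before any maneuver is at most $CK/R$, for the current $K$.

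Hence $[x]_K\le C(T_{\rm in}+K/R)$ at the start of the first maneuver, and $[x]_K\le CK/R$ at the start of each later one. By (4), the final target also has $[x^*]_K\le CK/R$. The first maneuver therefore lasts at most $C(T_{\rm in}+K/R)$, and each later one at most $CK/R$.

An epoch contains at most $W+1$ maneuvers. Summing the geometric series over the epochs gives the time bound. Integrating $|s^{(n)}|\le C\bar\mu$ from the last reset to $x=0$, or from $t=0$, gives (6) before the final loop. On that loop it follows from (4). ∎

### C. Convergence Analysis

Recall that $F$ is *monotone* if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v$. This holds whenever $\Delta$ is $1$-Lipschitz.

**Theorem III.3:** Suppose $m\le2$, or restrict attention to monotone $F$. There is a rate-limited controller, independent of $\mu$, such that every continuous $\Delta$ with $|\Delta|\le\mu$ yields (6) and
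$$T_0\le C(T_{\rm in}+\bar\mu/R).$$

*Proof:* By Theorem III.2 it suffices to find an exact zero of $F$ along a path of length $CK$. For $m=1$, sweep $[-K,K]$, over which $F$ changes sign.

For $m=2$, trace the boundary of $[-K,K]^2$. Unless the epoch ends, $|\Delta(u)|<|u|$ there, so $F$ has winding number one. Trace the boundaries of the four half-size squares, and stop if a zero is met. Otherwise one of them has nonzero winding number; repeat inside it. The lengths form a geometric series. Each selected square contains a zero, so the path ends at a zero.

Now let $F$ be monotone. Brouwer's theorem, applied to $-\Delta$, shows that a zero $u^*$ exists. The inequalities $\langle F(\pm Ke_i),\pm Ke_i-u^*\rangle\ge0$ give
$$K|u^*|/\sqrt m\le2K^2+\hat\mu|u^*|.$$
All zeros therefore lie in the ball $A_0$ of radius $4\sqrt m\,K$ about the origin.

Given $A_j$, move to $u_j=\mathrm{st}(A_j)$, and stop if $F(u_j)=0$. Otherwise move in the direction $-F(u_j)$ to the first point $w_j$ with
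$$|F(w_j)-F(u_j)|=\tfrac12|F(u_j)|. \tag{7}$$
This point exists because $F$ is unbounded along the ray. Set
$$A_{j+1}=A_j\cap\{v:\langle F(w_j),v-w_j\rangle\le0\}.$$
By monotonicity, $A_{j+1}$ contains all zeros.

By (7), $\langle F(w_j),u_j-w_j\rangle\ge\frac13|F(w_j)||u_j-w_j|$. Since $u_{j+1}\in A_{j+1}$, this gives $|u_j-w_j|\le3|u_{j+1}-u_j|$. Fact C bounds the total length by $7\sum_j|u_{j+1}-u_j|\le CK$. Thus $u_j$ and $w_j$ converge to a common point, and (7) shows that $F$ vanishes there. ∎

For the remaining case define the dimensionless ratio
$$\Lambda(\mu)=\frac{L\mu^{k+n}}{\eta R^n}.$$

**Theorem III.4:** Let $m\ge3$, $k\ge1$ and $\eta>0$. There is a rate-limited controller, independent of $\mu$ and $L$, such that every $\Delta\in\mathcal D_k(\mu,L)$ yields (6) and
$$T_\eta\le C\Big[T_{\rm in}+\frac{\bar\mu}{R}\big(1+\Lambda(\bar\mu)\big)^{\frac{m-2}{k+n}}\Big]. \tag{8}$$

*Proof:* The search makes trials with $N=8,16,32,\dots$. A trial uses the cells of the grid $r\mathbb Z^m$, with
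$$r=K/N,\qquad \epsilon=c_2\,\eta\,(R/r)^n,$$
where $c_2$ is fixed in Step 5. We construct a continuous map $G$ that can be learned exactly on a whole cell by traveling a distance $Cr$. For small $r$, its zeros give balanced loops.

*Step 1: a polynomial model.* On each cell, let $P$ be the tensor-product interpolant of $F$ at $(k+1)^m$ equally spaced nodes, including the corners. Its restriction to a face depends only on the nodes of that face, so $P$ is continuous. Interpolation reproduces the identity and the Taylor polynomials of $\Delta$ of degree $k-1$. Hence
$$\|P-F\|\le C_1Lr^k,\qquad \|P(u)-u\|\le C_1\hat\mu. \tag{9}$$
The second bound holds on cells whose nodes have been recorded. We take $\kappa>C_1$.

*Step 2: patches and curves.* For $v,y\in\mathbb Z^m$ with $\|y\|\le5$, let
$$d_{v,y}(u)=\max\{\|u/r-v\|,\ \|P(u)/\epsilon-y\|\}.$$
A *patch* $U_a$ is a connected component of one of the open sets $\{d_{v,y}<1\}$. Let $\theta_a=\min\{1,2(1-d_{v,y})\}$ on $U_a$, and $\theta_a=0$ elsewhere. This function is continuous.

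Each set $\{d_{v,y}<1\}$ lies in $2^m$ cells and is described by boundedly many polynomial inequalities of bounded degree. By Fact B, at most $C$ patches meet a given cell or a given patch. Moreover, points of a patch are joined within it by curves of length at most $Cr$.

Choose $p_a\in U_a$. With a common duration $\tau=C_2r/R$, we can then choose an $R$-Lipschitz curve $\gamma_a:[0,\tau]\to\mathbb R^m$ with these properties:

- it starts at $p_a$;
- it visits $p_b$ for every patch $U_b$ that meets $U_a$;
- it stays in the union of those patches.

These choices are made when first needed and are never changed during the trial. For $u\in U_a$ and $w$ on $\gamma_a$,
$$\|w-u\|<4r,\qquad \|P(w)-P(u)\|<4\epsilon. \tag{10}$$

*Step 3: the averaged map.* Put $\Theta=\sum_a\theta_a\le4^m$ and $\theta^*=\max_a\theta_a$, with $\theta^*=0$ outside all patches. Define
$$I(u)=\frac1\tau\sum_a\int_0^{\theta_a(u)\tau}F(\gamma_a(t))\,dt,\qquad G=\frac{I+(1-\theta^*)P}{\Theta+1-\theta^*}. \tag{11}$$
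The denominator is at least one, so $G$ is continuous. The value $G(u)$ is a weighted average of $P(u)$ and of values $F(w)$ at points satisfying (10).

Suppose $\theta_b(u)=1$ for some $b$. Traverse $\gamma_b$ forward and back. For every other $a$ with $\theta_a(u)>0$, this route passes through $p_a$. Insert there one excursion along $\gamma_a|_{[0,\theta_a(u)\tau]}$ and back. The resulting loop has period $2\tau\Theta(u)\le C_3r/R$, and the integral of $F$ over it is $2\tau I(u)$. It is balanced if $G(u)=0$.

*Step 4: finding a zero of $G$.* To learn $G$ on a cell, visit the nodes within distance $Cr$, compute the nearby patches, and traverse their curves. This takes a distance of at most $Cr$.

First learn $G$ on the boundary of $\Omega=[-K,K]^m$. Unless the epoch ends, (9) and (10) give
$$\|G(u)-u\|\le\max\{C_1\hat\mu,\ \hat\mu+4r\}<K\quad\text{on }\partial\Omega.$$
So $G$ has degree one on $\Omega$.

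Split the current cube into $2^m$ half-size cubes and learn $G$ on their boundaries. Stop if a zero appears. Otherwise continue in a subcube of nonzero degree. When a single cell remains, learn $G$ on it and select a zero.

A cube of side $2^jr$ requires at most $C2^{j(m-1)}$ cells. They form a connected set, so they can be visited along a path of length $Cr2^{j(m-1)}$, including the approach. The whole trial therefore travels at most
$$CrN^{m-1}=CKN^{m-2}. \tag{12}$$

*Step 5: acceptance.* Accept the zero $u$ if $\theta^*(u)=1$ and $\|F\|\le10\epsilon$ on its loop. Both conditions can be checked from the record. By (4), an accepted loop satisfies $|s_\gamma|\le10\sqrt m\,\epsilon\,(C_3r/R)^n$. Choose $c_2$ so that this equals $\eta$.

Acceptance is certain once $C_1Lr^k\le\epsilon$. In that case (9) and (10) give $\|G-P\|\le5\epsilon$, so $\|P(u)\|\le5\epsilon$ at a zero of $G$. Rounding $(u/r,P(u)/\epsilon)$ to the nearest lattice point shows that $\theta^*(u)=1$. The same two estimates give $\|F\|\le10\epsilon$ on the loop.

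Since $K\le C\bar\mu$, the last trial has $N\le C(1+\Lambda(\bar\mu))^{1/(k+n)}$. As $m\ge3$, the distances (12) sum to a constant multiple of the last one. Theorem III.2 now gives (8). ∎

### D. Optimality Analysis

The hard uncertainties are small perturbations of a dead zone. Fix a smooth odd function $\zeta$ that vanishes exactly on $[-1,1]$, with $0\le\zeta'\le1$ and $\zeta'=1$ outside $[-2,2]$. For a cube $B=q+[-a,a]^m$, define
$$D_B(u)_i=a\,\zeta\big((u_i-q_i)/a\big).$$
Its zero set is $B$. The map $D_B-\mathrm{id}$ is $1$-Lipschitz and bounded by $|q|+2a\sqrt m$.

Extend a labeling $g$ to $\mathbb Z^m$ by $g(v)=\mathrm{sgn}(v_i)e_i$, where $i$ is the first index with $|v_i|>N$. Then $v_ig_i(v)\ge0$ whenever $|v_i|\ge N$. It follows that neighboring points still never carry opposite nonzero labels.

Fix a smooth $\varphi\ge0$, supported in $\|y\|\le3/4$, whose integer translates sum to one. Set $\psi_g(y)=\sum_v\varphi(y-v)g(v)$. The lattice points contributing on a set of $\|\cdot\|$-diameter at most $1/4$ are pairwise neighbors. This gives three properties.

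- **(S1)** No component of $\psi_g$ takes both signs on such a set.
- **(S2)** $\sum_i|\psi_{g,i}(y)|=1$ unless $\|y-v\|\le3/4$ for some zero $v$ of $g$.
- **(S3)** $y_i\psi_{g,i}(y)\ge0$ whenever $|y_i|\ge N$.

**Theorem III.5:** Let $m\ge3$ and $L\mu^{k-1}\ge C_0$, for a suitable constant $C_0$. For all sufficiently small $\eta$, every rate-limited controller, even one that knows $\mu$ and $L$, satisfies
$$\sup_{\Delta\in\mathcal D_k(\mu,L)}T_\eta\ \ge\ c\,\frac{\mu}{R}\,\Lambda(\mu)^{\frac{m-2}{k+n}}.$$

*Proof:* Let $a=\mu/(4\sqrt m)$, $B=[-a,a]^m$, $r=a/(N+1)$ and $\epsilon=c_3Lr^k$. For each labeling $g$, put
$$F_g(u)=D_B(u)+\epsilon\,\psi_g(u/r).$$
Take the largest $N$ for which
$$\epsilon\,\big(r/(8nR)\big)^n>\sqrt m\,\eta. \tag{13}$$
For small $\eta$, this $N$ is large, $N\ge c\Lambda(\mu)^{1/(k+n)}$, and $\epsilon\le\mu/2$. With $C_0$ large and $c_3$ small, every $F_g-\mathrm{id}$ belongs to $\mathcal D_k(\mu,L)$.

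Suppose $T_\eta\le T$ for all $g$. We claim that $\|u(T)-rv\|\le r$ for some zero $v$ of $g$. Suppose not, and consider the interval $[T,T+r/(4R)]$. On it, the range of $u$ has diameter at most $r/4$.

By (S1) and (S3), each component of $F_g(u)$ keeps one sign on this interval, and its two terms do not cancel. By (S2), there is therefore a fixed $\omega\in\{\pm1\}^m$ with $\langle\omega,s^{(n)}\rangle\ge\epsilon$. Now (2) and (13) contradict $|s|\le\eta$. This proves the claim.

We turn the controller into a query algorithm. Let $t_0=0$, and let $t_{i+1}$ be the first time after $t_i$, if any, at which $|u-u(t_i)|=r$. At each *checkpoint* $u(t_i)$, evaluate $g$ at the at most $7^m$ points $v\in V$ with $\|rv-u(t_i)\|\le3r$.

The answers determine $F_g$ on the open balls of radius $2r$ about the checkpoints so far. These balls contain the path up to time $t_{i+1}$. By (C), the answers therefore determine $t_{i+1}$ and $u(t_{i+1})$.

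There are at most $RT/r+1$ checkpoints up to time $T$. By the claim, the last of them reveals a zero of $g$. Fact A gives $7^m(RT/r+1)\ge cN^{m-1}$, and hence $T\ge c(\mu/R)N^{m-2}$. ∎

In Theorem III.5 the uncertainty may depend on $\eta$. The next result produces a single uncertainty and needs no rate limit. Let $\ell(t)$ be the total variation of $u$ on $[0,t]$.

**Theorem III.6:** Let $m\ge3$, $\mu>0$ and $L>1$. For every controller on $\mathcal D_1(\mu,L)$, there is a $C^\infty$ uncertainty in this class such that:

(a) $s^{(n)}(t)\ne0$ whenever $\ell(t)<\infty$;

(b) $s$ is unbounded if $\ell(\infty)<\infty$.

*Proof:* Call a smooth map *flat* if its zero set is a finite disjoint union of cubes $B$, near each of which it equals $H_B\circ D_B$. Here $H_B$ is a diffeomorphism between neighborhoods of $0$, with $H_B(0)=0$.

*Step 1: flattening.* Let $Z_g$ be the union of the open cubes $\|y-v\|<1$ over the zeros $v$ of $g$. We construct a flat map $\tilde\psi_g$ that equals $\psi_g$ outside $Z_g$.

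By (S2), the zero set of $\psi_g$ is a compact subset of $Z_g$. Take a cutoff supported in $Z_g$ and equal to one near that set. Subtract from $\psi_g$ the product of this cutoff and a sufficiently small regular value. The resulting map has finitely many zeros, all nondegenerate.

Around each zero $q$ choose a small centered cube $B$. Take a cutoff $\chi$ equal to one near $B$ and supported in a slightly larger concentric cube. The larger cubes are chosen disjoint and inside $Z_g$. On each, precompose with
$$y\mapsto q+\chi(y)D_B(y)+(1-\chi(y))(y-q).$$
Each coordinate of $D_B(y)$ lies between $0$ and the corresponding coordinate of $y-q$. So this map sends the larger cube into itself, and the preimage of $q$ is exactly $B$. The composition is the required $\tilde\psi_g$.

*Step 2: induction.* For a plant $F$, let $\Gamma_j(F)$ be the closure of $\{u(t):\ell(t)\le j\}$. It is compact. We construct flat maps $F_j$ with no zero on $\Gamma_j(F_j)$.

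Start with $F_0=D_B$, where $B$ is a small cube near the origin that does not contain it, and $|F_0-\mathrm{id}|\le\mu/2$. This works because $\Gamma_0=\{0\}$.

Given $F_j$, choose for each of its zero cubes $B=q_B+[-a_B,a_B]^m$ a cutoff $\chi_B$ equal to one on $B$. The supports are compact, pairwise disjoint, and disjoint from $\Gamma_j(F_j)$. They lie where $F_j=H_B\circ D_B$ and, for $j\ge1$, inside the zero cubes of $F_{j-1}$.

Put $r_B=a_B/(N+1)$ and $r=\min_Br_B$. Let $J$ be the number of cubes. Since $m\ge3$, we can fix $N$ so large that
$$7^mJ\big((j+1)/r+1\big)<cN^{m-1}, \tag{14}$$
with the constant of Fact A. On the support of $\chi_B$ define
$$F_{j,g}(u)=H_B\Big(D_B(u)+\epsilon\,\chi_B(u)\,\tilde\psi_g\big((u-q_B)/r_B\big)\Big),$$
and let $F_{j,g}=F_j$ elsewhere.

There are finitely many labelings. We may therefore choose $\epsilon>0$ so small that every $F_{j,g}$ is defined, and all derivatives of $F_{j,g}-F_j$ of orders $0,\dots,j+1$ have norm at most $2^{-j-1}\min\{\mu/2,L-1\}$. In particular, $F_{j,g}-\mathrm{id}\in\mathcal D_1(\mu,L)$.

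By (S3), $F_{j,g}$ has no zeros outside the old cubes. Inside them $D_B=0$. Thus $F_{j,g}$ is flat, and its zeros lie in the sets $q_B+r_BZ_g$, which are interior to the old cubes.

Run the checkpoint algorithm of Theorem III.5, with spacing $r$, for $i\le(j+1)/r$. At each checkpoint and for each $B$, evaluate $g$ at all $v\in V$ with $\|q_B+r_Bv-u(t_i)\|\le3r_B$. Stop if a zero appears.

Until then, the open $2r$-balls about the checkpoints miss all the sets $q_B+r_BZ_g$. On these balls $F_{j,g}$ is nonzero and determined by the answers, so the simulation is valid.

By (14) and Fact A, there is a labeling $g$ for which no zero appears. Since $\ell(t_i)\ge ir$, the closed $r$-balls about these checkpoints cover $\Gamma_{j+1}(F_{j,g})$. Set $F_{j+1}=F_{j,g}$.

*Step 3: the limit.* The maps $F_j$ converge with all derivatives to a smooth $F$, and $F-\mathrm{id}\in\mathcal D_1(\mu,L)$. The supports are nested, so $F=F_j$ on a neighborhood of $\Gamma_j(F_j)$. By (C) and continuity of the control, $\Gamma_j(F)=\Gamma_j(F_j)$.

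Hence $F$ has no zero on any $\Gamma_j(F)$, which proves (a). If $\ell(\infty)<\infty$, then $u(t)$ converges to a point of some $\Gamma_j(F)$. Then $s^{(n)}$ has a nonzero limit, which proves (b). ∎

**Corollary III.7:** For $\mu>0$, some rate-limited controller achieves ideal sliding in finite time for every $\Delta\in\mathcal D_1(\mu,L)$ if and only if $m\le2$ or $L\le1$.

*Proof:* Sufficiency is Theorem III.3. For necessity, $\ell(t)\le Rt$, so Theorem III.6(a) prevents $s$ from vanishing on any interval. ∎

## IV. Parameter Tuning and Implementation Issues

### A. On the $\hat\mu_0$-tuning

A small initial guess affects the bounds only through $T_{\rm in}$. If $x(0)=0$ and $\hat\mu_0\le\mu$, then (8) matches Theorem III.5 under the hypotheses of that theorem. Not knowing $\mu$ and $L$ therefore costs only a constant factor.

### B. On the $\eta$- and $k$-tuning

A narrower band lengthens the search but leaves the transient bounds (6) unchanged. The parameter $k$ need not equal the true smoothness. For $1\le k'\le k$ and $\Delta\in\mathcal D_{k'}(\mu,L)$, estimate (9) holds with $r^{k'}$. The same controller then satisfies (8) with $k'$ in place of $k$.

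### C. On time variation and measurement

Even arbitrarily slow time variation can exclude a narrow band.

**Theorem IV.1:** Let $m=1$, $a=\mu/12$ and $0<\nu\le R/\mu$. For the uncertainty
$$\Delta(u,t)=a\,[-4\sin(u/a)+8\sin\nu t],$$
which is bounded by $\mu$, every $R$-Lipschitz control gives $\limsup_{t\to\infty}|s(t)|\ge c\mu(\mu/R)^n$.

*Proof:* Write $y=u/a$, so that $s^{(n)}/a=y-4\sin y+8\sin\nu t$. Suppose $|s^{(n)}|\le a$ throughout a half-period on which $\sin\nu t$ rises from $-1$ to $1$. Then $y\ge3$ at its start and $y\le-3$ at its end.

So $y=1$ at some time and $y=-1$ at a later time. Since $4\sin1-1>2$, this requires $\sin\nu t>0$ at the first time and $\sin\nu t<0$ at the second, a contradiction.

Thus $|s^{(n)}|>a$ at some time in every period. As $s^{(n)}$ is $6R$-Lipschitz, it keeps its sign and a magnitude of at least $a/2$ for a time $a/(12R)$. Apply (2). ∎

The laws of Section III also need exact records, and the searches of Theorem III.3 may make infinitely many decisions in finite time. They establish what is attainable. We claim no robustness to noise or to state-dependent uncertainty, and no bound on computation. The lower bounds remain valid for every larger uncertainty class.

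## V. EXAMPLE

Let $m=2$ and $n=1$, and identify $\mathbb R^2$ with $\mathbb C$. Take
$$F(u)=e^{i\vartheta(|u-u^*|)}(u-u^*),$$
where $\vartheta$ is smooth, equals $\pi$ on $[0,1]$ and vanishes on $[2,\infty)$. The uncertainty is smooth and bounded, and $u^*$ is the only zero of $F$.

Apply (3) in each channel, and suppose $|u_i^*|>\lambda(\sqrt2-1)\phi$ for both $i$. An equilibrium must have $u=u^*$ and $|s_i|=(\sqrt2-1)\phi$. Near it $F=-(u-u^*)$, so each channel has characteristic polynomial
$$z^2-\lambda z-\frac{\sqrt2}{\rho\phi}.$$
This has a positive root, so the equilibrium is unstable. The two-input law of Theorem III.3 reaches $u=u^*$ and $s=0$ in finite time, under any positive rate limit.

## VI. Comparison

Barrier and funnel designs [4], [5] hold a prescribed band, and [5] allows non-affine inputs, but they do not impose a given rate limit. The design in [13] handles rate limits through adaptive performance bounds. The limitations proved in [14], [15] come from sampling. Theorems III.5 and III.6 hold with continuous exact measurements and an uncertainty that never changes.

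The closest mathematical work is the query complexity of Brouwer fixed points [9], [10], which supplies the combinatorial core of our lower bounds. An actuator pays for distance, so $N^{m-1}$ evaluations at spacing $1/N$ cost $N^{m-2}$. This explains the threshold between two and three inputs. Those algorithms return approximate zeros, which cannot by themselves hold a band forever. The averaged map (11) closes this gap.

Several ingredients are borrowed. Bisection by degree is classical [16]. The use of Steiner points to bound movement comes from nested convex body chasing [12]. Averaging a nonlinearity with a periodic input is the idea of dither [17]. The contrast between solving a fixed point equation and balancing it on average also appears in forecasting [18]. To our knowledge, the construction (11), the settling exponent and Corollary III.7 are new.

## VII. CONCLUSIONS

For bounded, time-invariant uncertainties that depend on the control, and with exact measurements, not knowing the bounds costs little. Limiting the control rate can cost much more. Ideal sliding survives with at most two inputs or with a monotone input map. With three or more inputs and a Lipschitz bound above one, no deterministic rate-limited controller can guarantee it. On smoothness classes that admit a dead zone, the optimal time to settle in a narrow band then has order $\eta^{-(m-2)/(k+n)}$. Matching upper bounds for state-dependent uncertainties remain open.

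## REFERENCES

[1] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[2] F. Plestan, Y. Shtessel, V. Brégeault, and A. Poznyak, "New methodologies for adaptive sliding mode control," *Int. J. Control*, vol. 83, no. 9, 2010.

[3] V. I. Utkin and A. S. Poznyak, "Adaptive sliding mode control with application to super-twist algorithm: Equivalent control method," *Automatica*, vol. 49, no. 1, 2013.

[4] Y. Chitour, H. Obeid, S. Laghrouche, and L. Fridman, "Barrier function-based adaptive continuous higher-order sliding mode controllers with unbounded perturbations," arXiv:2206.10904.

[5] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," arXiv:2007.10123.

[6] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, no. 6, 1993.

[7] I. Nagesh and C. Edwards, "A multivariable super-twisting sliding mode approach," *Automatica*, vol. 50, no. 3, 2014.

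[8] Y.-W. Liao, S. Pan, F. Borrelli, and J. K. Hedrick, "Adaptive sliding mode control without knowledge of uncertainty bounds," arXiv:1802.09689.

[9] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, no. 4, 1989.

[10] X. Chen and X. Deng, "Matching algorithmic bounds for finding a Brouwer fixed point," *J. ACM*, vol. 55, no. 3, 2008.

[11] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834. Springer, 2004.

[12] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.

[13] P. S. Trakas and C. P. Bechlioulis, "Output feedback adaptive performance control," arXiv:2608.15758.

[14] "Discrete implementations of sliding-mode controllers with barrier-function adaptations require a revised framework," arXiv:2502.15201.

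[15] M. Zapf, B. Andritsch, L. Fridman, and M. Horn, "Implicit discretization of PID-like sliding-mode control with third-order output accuracy," arXiv:2611.17863.

[16] R. B. Kearfott, "An efficient degree-computation method for a generalized method of bisection," *Numer. Math.*, vol. 32, 1979.

[17] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, no. 5, 1976.

[18] D. P. Foster and S. Hart, "Forecast hedging and calibration," *J. Political Economy*, vol. 129, no. 12, 2021.
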